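# BOUNDEDNESS AND STRONG CONVERGENCE OF ONLINE GRADIENT METHOD WITHOUT WEIGHT DECAY FOR PIECEWISE LINEAR NEURAL NETWORKS WITH STOCHASTIC INPUTS

Claude

*Autonomous unpublished manuscript*

**Abstract** *Convergence theorems for neural network training usually assume that the weights stay bounded, or enforce this by weight decay. We prove that neither is needed for networks with one piecewise linear hidden layer and one output node, when the net input of the output node is penalized. Unregularized least squares is a special case. The width and the data are arbitrary, both layers are trained, and the samples may be reshuffled or drawn independently. With harmonic learning rates, the weights are bounded and converge to a single stationary point. For piecewise linear sigmoids this holds for all initial weights and initial learning rates, and for ReLU it holds under an explicit step size condition. For reshuffled samples the conclusion extends to all nonincreasing, nonsummable learning rates with a small sum of squares. Examples show that boundedness can fail if the squares are not summable or if the sigmoid is smooth.*

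**Key words** *Feedforward neural network, Online gradient algorithm, Penalty term, Stochastic input, ReLU, Boundedness, Strong convergence.*

**AMS(2000) subject classifications** 68T05, 62L20, 90C26

## 1 Introduction

A basic question about the online gradient method is whether the weights stay bounded during training. Continuing the study of stochastic inputs in [2], Shao, Wu and Li [1] penalized the squared net input of the output node. They obtained bounded weights and a vanishing gradient for a network without hidden nodes. Their penalty does not involve the size of the weights directly, and linear algebra is used to pass from bounded net inputs to bounded weights. With a hidden layer this step breaks down, because large hidden nodes can cancel each other on every sample.

Later work mostly avoids the difficulty. In [3] all weights are penalized. For smooth networks, convergence of the weights to one point (strong convergence) is proved in [4,5,6], assuming that they are bounded. For nonsmooth networks, the same assumption gives stationarity of the limit points [7,8]. Bounded deterministic subgradient sequences with harmonic steps are shown to converge in [9]. Josz [10] reduces boundedness of the smooth gradient method to boundedness of the gradient flow. The latter is known for some special models [11], while for smooth transfer functions the flow can escape to infinity [12].

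In this paper we show that the penalty of [1] does control a hidden layer whose transfer function is piecewise linear. We prove boundedness and strong convergence for the discrete algorithm itself, with no overparametrization and no condition on the data. We know of no earlier theorem of this kind, even for least squares training of a ReLU network.

Consider a network with $N$ input nodes, $m\ge0$ hidden nodes and one output node, and training examples $\{\xi^i,O^i\}_{i=1}^J$. The weight is $\omega=(u,(v_j,w_j)_{j=1}^m)$, where $v_j\in\mathbb R$ and $w_j\in\mathbb R^N$. The net input of the output node is

$$y_i(\omega)=u\cdot\zeta^i+\sum_{j=1}^m v_j\,\phi(w_j\cdot\xi^i).\tag{1.1}$$

The fixed vectors $\zeta^i$ allow for an output bias ($\zeta^i=1$), direct connections ($\zeta^i=\xi^i$), or neither ($\zeta^i=0$). Hidden biases are included through a constant coordinate of $\xi^i$. For $\lambda>0$ the error function is

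$$E(\omega)=\sum_{i=1}^J\Big[f_i(y_i(\omega))+\frac\lambda2y_i(\omega)^2\Big]\equiv\sum_{i=1}^J\ell_i(y_i(\omega)).\tag{1.2}$$

Two assumptions are in force in Sections 2 and 3.

**Assumption 1** Each $f_i:\mathbb R\to\mathbb R$ is real analytic, and $|f_i'|\le C_0$.

**Assumption 2** The function $\phi$ is continuous and piecewise affine, with a finite set $\Gamma$ of break points, and one of the following holds.

(S) $\phi$ is bounded, as for the hard sigmoid, hard tanh and ReLU6.

(R) $\Gamma=\{0\}$ and $\phi(0)=0$, as for ReLU and leaky ReLU.

Assumption 1 covers $f_i(t)=\frac12(O^i-\sigma(t))^2$ with $\sigma$ logistic or tanh. For $m=0$ and $\zeta^i=\xi^i$, this is the error function of [1]. Cross entropy is covered too. So is ordinary least squares with no added penalty, $\ell_i(t)=\frac12(t-O^i)^2$, for which $\lambda=1$ and $f_i$ is affine.

Let $\partial\phi(t)$ be the closed interval between the one-sided derivatives of $\phi$ at $t$. At each break point fix a value $\phi'(t)\in\partial\phi(t)$, and write

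$$\nabla y_i(\omega)=\Big(\zeta^i,\big(\phi(w_j\cdot\xi^i),\ v_j\phi'(w_j\cdot\xi^i)\xi^i\big)_{j=1}^m\Big),\qquad g_i(\omega)=\ell_i'(y_i(\omega))\nabla y_i(\omega).\tag{1.3}$$

Let $\mathcal G(\omega)$ be the set of vectors obtained from $\sum_ig_i(\omega)$ by replacing each $\phi'(w_j\cdot\xi^i)$ with any element of $\partial\phi(w_j\cdot\xi^i)$. It is compact and convex. We call $\omega$ *stationary* if $0\in\mathcal G(\omega)$ (cf. [8]). Away from the break points this means $\nabla E(\omega)=0$.

Given an input order $i_0,i_1,\ldots$, the online gradient algorithm is

$$\omega^{k+1}=\omega^k-\alpha_kg_{i_k}(\omega^k),\qquad \alpha_k=\eta_n>0\quad\text{for }nJ\le k<(n+1)J.\tag{1.4}$$

The learning rates of [1] are given by $\eta_0>0$, $\beta>0$ and

$$\frac1{\eta_n}=\frac1{\eta_{n-1}}+\beta.\tag{1.5}$$

The order is *reshuffled* if each cycle $(i_{nJ},\ldots,i_{nJ+J-1})$ is a permutation of $1,\ldots,J$. It is *equidistributed* if, for some $\kappa\in(0,1]$,

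$$\#\{k<n:i_k=i\}=n/J+O(n^{1-\kappa}),\qquad i=1,\ldots,J.\tag{1.6}$$

Every reshuffled order is equidistributed. By the law of the iterated logarithm, so is almost every sequence of independent uniform draws.

Section 2 contains four lemmas, Section 3 the boundedness and convergence theorems, and Section 4 two examples of divergence. The Euclidean norm is $\|\cdot\|$, and $P_F$ is the orthogonal projection onto a subspace $F$. The constants $C$ and $c$ are positive and may change from line to line.

## 2 Preliminary lemmas

In case (S) put

$$Q(\omega)=\|u\|^2+\sum_jv_j^2,\qquad I(\omega)=0,\qquad A_0=\max_i\|\zeta^i\|^2+m\sup\phi^2,\qquad A_1=0.$$

In case (R) put

$$Q(\omega)=\|u\|^2+\frac12\sum_j(v_j^2+\|w_j\|^2),\qquad I(\omega)=\max_j(\|w_j\|^2-v_j^2),$$

$$A_0=\max_i\|\zeta^i\|^2,\qquad A_1=\sup|\phi'|^2\max_i\|\xi^i\|^2.$$

We count $m=0$ as case (S). In both cases let

$$S_M=\{\omega:E(\omega)\le M,\ I(\omega)\le M\}.$$

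Each $\ell_i(t)$ tends to infinity with $|t|$. Hence $E$ is bounded below, and $y=(y_1,\ldots,y_J)$ is bounded on $S_M$. The set $S_M$ itself is in general unbounded.

The first part of the next lemma is the familiar balance between layers (cf. [13]).

**Lemma 1** Every step of (1.4) satisfies $I(\omega^{k+1})\le I(\omega^k)+\|\omega^{k+1}-\omega^k\|^2$. If moreover

$$\lambda\alpha_k\big(A_0+A_1Q(\omega^k)\big)\le1,\tag{2.1}$$

then

$$Q(\omega^{k+1})\le Q(\omega^k)+\alpha_k\big(C_0^2/\lambda-\lambda y_{i_k}(\omega^k)^2\big).\tag{2.2}$$

**Proof** In case (R) we have $t\phi'(t)=\phi(t)$. So the increments of $\|w_j\|^2$ and $v_j^2$ have the same first order term, which proves the first claim.

Write $y=y_{i_k}(\omega^k)$ and $r=\ell_{i_k}'(y)$. In both cases (1.3) gives

$$Q(\omega^{k+1})=Q(\omega^k)-2\alpha_kry+\alpha_k^2r^2Q(\nabla y_{i_k}(\omega^k)),\qquad Q(\nabla y_i(\omega))\le A_0+A_1Q(\omega).$$

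Under (2.1) the increment of $Q$ is at most

$$\alpha_k(r^2/\lambda-2ry)=\alpha_k\big((r-\lambda y)^2/\lambda-\lambda y^2\big).$$

Since $|r-\lambda y|\le C_0$, (2.2) follows. ∎

The iterates may cross the break points infinitely often. We shall remove these oscillations with the help of a polytope. Convex bodies with the following property were used by Dupuis and Ishii [14] for the Skorokhod problem. We need a polyhedral one, and include a proof. Denote by $N_K(z)$ the cone of outer normals of $K$ at $z$.

**Lemma 2** There is a convex polytope $K\subset\mathbb R^N$, with $0$ in its interior, such that for all $\xi\in\{\pm\xi^1,\ldots,\pm\xi^J\}$, $z\in K$ and $\nu\in N_K(z)$,

$$\xi\cdot\nu>0\quad\Longrightarrow\quad\xi\cdot z\ge1.\tag{2.3}$$

**Proof** Zero vectors $\xi^i$ can be discarded, and the claim is trivial if none remains. Since $K$ can be dilated, we may assume $\|\xi^i\|=1$ and aim for any positive lower bound in (2.3).

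Let $F$ range over the nonzero intersections of hyperplanes $(\xi^i)^\perp$, including $\mathbb R^N$. Let $c_*$ be the least nonzero value of $\|P_F\xi^i\|$. Starting from the largest, choose $0=\epsilon_0<\epsilon_1<\cdots<\epsilon_N<1$ with

$$c_*\sqrt{\epsilon_{l+1}^2-\epsilon_l^2}>\epsilon_l,\qquad 0\le l<N.$$

If $F$ has codimension $l$, let $\Sigma_F$ be the sphere in $F$ with centre $0$ and radius $(1-\epsilon_l^2)^{-1/2}$. Put $\Sigma=\bigcup_F\Sigma_F$ and $h(z)=\max_{\nu\in\Sigma}z\cdot\nu$. Note that $h(z)\ge\|z\|$.

Suppose $\|z\|=1$ and the maximum is attained at $\nu\in\Sigma_F$, where $F$ has codimension $l$. Then $\nu$ is a positive multiple of $P_Fz$. Also $\|P_Fz\|^2\ge1-\epsilon_l^2$, so $\|z-P_Fz\|\le\epsilon_l$. Let $\xi\not\perp F$ and $F'=F\cap\xi^\perp$. By maximality, or trivially if $F'=\{0\}$,

$$\frac{\|P_{F'}z\|^2}{1-\epsilon_{l+1}^2}\le\frac{\|P_Fz\|^2}{1-\epsilon_l^2}.$$

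Therefore

$$\frac{(\xi\cdot P_Fz)^2}{\|P_F\xi\|^2}=\|P_Fz\|^2-\|P_{F'}z\|^2\ge\epsilon_{l+1}^2-\epsilon_l^2.$$

It follows that $|\xi\cdot P_Fz|>\epsilon_l$, and so $(\xi\cdot z)(\xi\cdot\nu)>0$. By compactness there is $\epsilon\in(0,1)$ such that

$$\|z\|=1,\quad\nu\in\Sigma_F,\quad z\cdot\nu\ge h(z)-\epsilon,\quad\xi\not\perp F\quad\Longrightarrow\quad(\xi\cdot z)(\xi\cdot\nu)\ge\epsilon.\tag{2.4}$$

Take a finite $\epsilon$-net $\Sigma'\subset\Sigma$, and put $K=\{z:z\cdot\nu\le1\text{ for all }\nu\in\Sigma'\}$. This set is bounded, because $\max_{\Sigma'}z\cdot\nu\ge(1-\epsilon)\|z\|$.

At a boundary point $z$, the cone $N_K(z)$ is generated by the $\nu\in\Sigma'$ with $z\cdot\nu=1$. If some normal has a positive product with $\xi$, then so does one of these generators $\nu$. Now (2.4) applies to $z/\|z\|$ and $\nu$. It gives $\xi\cdot z\ge\epsilon\|z\|/\|\nu\|\ge\epsilon/\|\nu\|^2$, which is bounded away from zero. ∎

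Fix such a $K$. For each nonempty face $G$ of $K$, including $K$ itself, let $F_G=(G-G)^\perp$. This is the span of $N_K(z)$ for $z$ in the relative interior of $G$.

Next consider the finitely many linear systems made up of equations $w\cdot\xi^i=x$ with $x\in\Gamma$. For each solvable system, including the empty one, fix a solution and call it the *centre* of the system. In case (R) take every centre to be $0$. The residual of an unsolvable system is bounded away from zero. So there is $\delta_0>0$ such that

$$\text{for every }\bar w\in\mathbb R^N,\text{ the equations }w\cdot\xi^i=x\text{ with }|\bar w\cdot\xi^i-x|\le\delta_0\text{ form a solvable system.}\tag{2.5}$$

A *pattern* $p$ consists of a centre $c_j$ and a subspace $F_j\in\{F_G\}$ for each $j$, together with an affine piece $\phi_{ij}$ of $\phi$, of slope $s_{ij}$, for each $(i,j)$. There are finitely many patterns. Put

$$\Omega_p=\{\omega:\ w_j\in c_j+F_j,\ \ \phi(w_j\cdot\xi^i)=\phi_{ij}(w_j\cdot\xi^i)\ \text{ for all }i,j\}.$$

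Let $E_p$ be the analytic function obtained by using $\phi_{ij}$ in place of $\phi$ in (1.1). Let $P_p$ act as $P_{F_j}$ on each $w_j$ and as the identity on the other weights.

We use the Łojasiewicz inequality [15]: if $f$ is analytic near $x_0$, then $\|\nabla f(x)\|\ge c|f(x)-f(x_0)|^\theta$ near $x_0$, for some $c>0$ and $\theta\in(0,1)$. By a finite covering, on each compact set we get $\|\nabla f\|\ge c\operatorname{dist}(f,Z)^\theta$ with a finite set $Z$. The next lemma gives such an inequality on the unbounded set $S_M$.

**Lemma 3** For every $M$ there are $c_1>0$, $\theta\in(0,1)$ and a finite nonempty set $Z\subset\mathbb R$ such that, for every pattern $p$,

$$\|P_p\nabla E_p(\omega)\|\ge c_1\operatorname{dist}(E(\omega),Z)^\theta,\qquad\omega\in\Omega_p\cap S_M.\tag{2.6}$$

**Proof** Denote the left side by $\gamma$. Put $\ell(y)=\sum_i\ell_i(y_i)$ and $r=\nabla\ell(y(\omega))$. Let $D_j$ be the matrix with rows $s_{ij}\xi^i$. The vector $h_j=(\phi(w_j\cdot\xi^i))_{i=1}^J$ lies in the affine space

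$$\Lambda_j=\{(\phi_{ij}(w\cdot\xi^i))_{i=1}^J:w\in c_j+F_j\},$$

whose direction space is $T_j=D_jF_j$. The $v_j$ and $w_j$ components of $P_p\nabla E_p$ are $h_j\cdot r$ and $v_jP_{F_j}D_j^Tr$. The kernel of $P_{F_j}D_j^T$ is $T_j^\perp$. Hence

$$|h_j\cdot r|+|v_j|\,\|P_{T_j}r\|\le C\gamma.\tag{2.7}$$

Likewise $\|P_{V_0}r\|\le C\gamma$, where $V_0$ is the range of $u\mapsto(u\cdot\zeta^i)_i$.

Call node $j$ *large* if $|v_j|\ge1$, and *small* otherwise. Let $V_j=\operatorname{span}\Lambda_j$. We claim that $\|P_{V_j}r\|\le C\gamma$ for every large node. In case (R) this follows from (2.7), since $V_j=T_j$. In case (S), let $h_j^0$ be the point of $\Lambda_j$ nearest to $0$. Then $V_j=T_j+\mathbb Rh_j^0$. Since $h_j$ is bounded,

$$|h_j^0\cdot r|\le|h_j\cdot r|+\|h_j-h_j^0\|\,\|P_{T_j}r\|\le C\gamma.$$

This proves the claim. Consequently $\|P_Vr\|\le C\gamma$ for $V=V_0+\sum_{j\text{ large}}V_j$.

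We now merge $u$ and all large nodes into the single variable

$$x=(u\cdot\zeta^i)_i+\sum_{j\text{ large}}v_jh_j\in V.$$

For a small node, $h_j$ is bounded. In case (R) this holds because $\|w_j\|^2\le M+1$. As $y(\omega)$ is bounded, so is $x=y(\omega)-\sum_{j\text{ small}}v_jh_j$. Thus $E(\omega)$ is the value of the analytic function

$$\hat E\big(x,(v_j,h_j)_{j\text{ small}}\big)=\ell\Big(x+\sum_{j\text{ small}}v_jh_j\Big)$$

at a point of a fixed compact subset of $V\times\prod_{j\text{ small}}(\mathbb R\times\Lambda_j)$. The components of $\nabla\hat E$ there are $P_Vr$, $h_j\cdot r$ and $v_jP_{T_j}r$. So $\|\nabla\hat E\|\le C\gamma$.

There are finitely many patterns and finitely many sets of large nodes. Apply the Łojasiewicz inequality to each $\hat E$. Taking the union of the finite sets and the largest exponent gives (2.6). ∎

For $c_1,\theta,Z$ as above define

$$\Psi(s)=\frac4{c_1}\int_0^s\operatorname{dist}(x,Z)^{-\theta}dx.$$

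This function is strictly increasing, and $|\Psi(s)-\Psi(s')|\le C|s-s'|^{1-\theta}$. In the next lemma the future errors are added to the objective, as in [6].

**Lemma 4** Let $\mu$ be positive, continuous, nonincreasing and integrable on $[a,\infty)$, and put $U(t)=\int_t^\infty\mu^2$. Let $\mathcal E$ be Lipschitz and $\gamma$ measurable on $[a,b]$, with

$$\gamma\ge c_1\operatorname{dist}(\mathcal E,Z)^\theta,\qquad\mathcal E'\le-\tfrac12\gamma^2+\tfrac12\mu^2\qquad\text{a.e.}$$

Then, with $H=\mathcal E+U$,

$$\int_a^b\gamma\le\Psi(H(a))-\Psi(H(b))+4|Z|\int_a^\infty\mu.$$

**Proof** We have $-H'\ge\frac12(\gamma^2+\mu^2)$, so $H$ is strictly decreasing.

At times when $\operatorname{dist}(H,Z)\ge2U$, we have $\gamma\ge\frac{c_1}2\operatorname{dist}(H,Z)^\theta$. Hence $\gamma\le-2H'/\gamma\le-\Psi'(H)H'$. These times contribute at most $\Psi(H(a))-\Psi(H(b))$.

At any other time, $|H-z|<2U$ for some $z\in Z$. The function $\chi=\mu\circ U^{-1}$ is nondecreasing on $(0,U(a)]$, so

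$$\gamma\le\frac{-H'}{\mu}\le\frac{-H'}{\chi(|H-z|/2)}.$$

By a change of variables, the times belonging to one $z$ contribute at most

$$4\int_0^{U(a)}\frac{dx}{\chi(x)}=4\int_a^\infty\mu.\qquad∎$$

## 3 Main results

Split the steps from some index $k_0$ onward into consecutive blocks $B_q=\{k_q,\ldots,k_{q+1}-1\}$, $q\ge0$. We call the blocks *balanced* if there are numbers $0<\tau_q\le\varepsilon_q\le1$, with $\varepsilon_q$ nonincreasing, such that

$$\Big|\sum_{k\in B_q,\ i_k=i}\alpha_k-\tau_q\Big|\le\tau_q\varepsilon_q\quad(1\le i\le J),\qquad\sum_q\tau_q=\infty,\qquad\Delta:=\varepsilon_0+\sum_q\tau_q\varepsilon_q<\infty.\tag{3.1}$$

The point of the first theorem is that its constants do not depend on the size of the starting weight.

**Theorem 5 (Trapping theorem)** For every $M$ there are $D>0$ and $\Delta^*>0$ with the following property. Suppose that the blocks are balanced, that $\omega^{k_0}\in S_M$, and that

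$$R^3\Delta\le\Delta^*,\qquad\text{where }R=1+Q(\omega^{k_0})^{1/2}.$$

Then $\|\omega^k-\omega^{k_0}\|\le D$ for all $k\ge k_0$, and $\omega^k$ converges to a stationary point.

**Proof** We may assume $M\ge\inf E$. Apply Lemma 3 with $M+2$ in place of $M$, and put

$$D_0=2[\Psi(M)-\Psi(\inf E)]+2,\qquad D=D_0+1.$$

Choose $\delta\in(0,1]$ with $\delta\max_i\|\xi^i\|\le\delta_0/2$. All constants below depend only on $M$, the network and the error function. In particular, they do not depend on $R$ or on the blocks. We shall decrease $\Delta^*\le1$ finitely many times.

Let $t_q=\tau_0+\cdots+\tau_{q-1}$, and let $\omega(t)$ be the piecewise linear curve with $\omega(t_q)=\omega^{k_q}$. Put $\varepsilon(t)=\varepsilon_q$ on $[t_q,t_{q+1})$. Define $e$ by $e'=\varepsilon-e$ and $e(0)=\varepsilon_0$. Then $e(t)$ is an average of earlier values of $\varepsilon$. Therefore

$$e\ge\varepsilon,\qquad-e\le e'\le0,\qquad R^3e(t)\le e^*(t):=R^3\int_t^\infty e\le R^3\Delta\le\Delta^*.\tag{3.2}$$

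Let $T\in(0,\infty]$ be the first exit time of $\omega(t)$ from the open set

$$\{\omega:\ \|\omega-\omega(0)\|<D_0,\ \ E(\omega)<M+1,\ \ I(\omega)<M+1\}.$$

*Step 1. Motion within a block.* Let $t_q<T$, and let $\mathcal B_q$ be the closed ball of radius $1/R$ about $\omega^{k_q}$. On this ball $Q^{1/2}\le CR$, so $|v_j|$ and $|\phi(w_j\cdot\xi^i)|$ are at most $CR$. Hence $y_i$ is $CR$-Lipschitz on $\mathcal B_q$, and $|y_i|\le C$ there. It follows that $E$ and $I$ are $CR$-Lipschitz and $\|g_i\|\le CR$ on $\mathcal B_q$.

The step sizes in $B_q$ sum to at most $2J\tau_q$. By induction, for small $\Delta^*$,

$$\|\omega^k-\omega^{k_q}\|\le C_1R\varepsilon_q\le\frac1{2R},\qquad k_q\le k\le k_{q+1}.\tag{3.3}$$

Put $\rho(t)=(1+2C_1\max_i\|\xi^i\|)Re(t)$. For $t\in[t_q,t_{q+1}]$ and $k\in B_q$ we then have

$$|(w_j^k-w_j(t))\cdot\xi^i|<\rho(t).\tag{3.4}$$

*Step 2. Removing the oscillations.* Let $[a,b]\subset[0,T]$ be a finite interval on which $\|\omega(t)-\omega(a)\|\le\delta$. Let $c_j$ be the centre of the system (2.5) for $\bar w=w_j(a)$. Let $z_j(t)$ be the point of $K$ nearest to $(w_j(t)-c_j)/\rho(t)$. Define $\tilde\omega(t)$ by replacing each $w_j(t)$ with

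$$\tilde w_j(t)=w_j(t)-\rho(t)z_j(t).$$

This curve is Lipschitz on $[a,b]$, and

$$\tilde w_j(t)-c_j\in N_K(z_j(t)),\qquad\|\tilde\omega(t)-\omega(t)\|\le CRe(t).\tag{3.5}$$

Fix $t\in[a,b]\cap[t_q,t_{q+1}]$ with $t_q<T$. For small $\Delta^*$, (3.2) and Step 1 give $\tilde\omega(t)\in\mathcal B_q\cap S_{M+2}$. Let $G_j$ be the face of $K$ containing $z_j(t)$ in its relative interior, and put $F_j=F_{G_j}$.

We claim that if $\xi^i\not\perp F_j$, then for every $x\in\Gamma$ the numbers $w_j^k\cdot\xi^i$, $k\in B_q$, lie strictly on one side of $x$, and $\tilde w_j(t)\cdot\xi^i$ lies weakly on the same side.

If $|w_j(a)\cdot\xi^i-x|>\delta_0$, this follows from the choice of $\delta$, (3.3) and (3.5), for small $\Delta^*$. Otherwise $c_j\cdot\xi^i=x$. Since $N_K(z_j)$ spans $F_j$, one of the vectors $\xi=\pm\xi^i$ has a positive product with some normal at $z_j$. Lemma 2 gives $\xi\cdot z_j\ge1$. Applied to $-\xi$, it then shows that $\xi\cdot\nu\ge0$ for all $\nu\in N_K(z_j)$. Thus

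$$\xi\cdot(\tilde w_j(t)-c_j)\ge0,\qquad\xi\cdot(w_j(t)-c_j)\ge\rho(t).$$

Together with (3.4), this proves the claim.

When $\xi^i\not\perp F_j$, let $\phi_{ij}$ be the affine piece singled out by the claim. When $\xi^i\perp F_j$, take the leftmost piece whose closed interval contains $\tilde w_j(t)\cdot\xi^i$. We obtain a pattern $p=p(t)$, measurable in $t$, such that

$$\tilde\omega(t)\in\Omega_p,\qquad\phi'(w_j^k\cdot\xi^i)P_{F_j}\xi^i=s_{ij}P_{F_j}\xi^i\quad\text{for all }i,j\text{ and }k\in B_q.\tag{3.6}$$

*Step 3. A local estimate.* Consider the map

$$\omega\mapsto\ell_i'(y_i(\omega))\Big(\zeta^i,\big(\phi(w_j\cdot\xi^i),\ v_js_{ij}P_{F_j}\xi^i\big)_j\Big).$$

On $\mathcal B_q$ it is bounded by $CR$ and is $CR^2$-Lipschitz. By (3.6), its value at $\omega^k$, $k\in B_q$, is $P_pg_i(\omega^k)$. The sum over $i$ of its values at $\tilde\omega(t)$ is $P_p\nabla E_p(\tilde\omega(t))$. Since $\omega'(t)=-\tau_q^{-1}\sum_{k\in B_q}\alpha_kg_{i_k}(\omega^k)$, the bounds (3.1), (3.3) and (3.5) give

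$$\|P_p\omega'(t)+P_p\nabla E_p(\tilde\omega(t))\|\le CR^3e(t).$$

Two Lipschitz functions that agree on a measurable set have the same derivative almost everywhere on it. On the set of times with given faces and a given pattern, $P_{F_j}z_j$ is constant, and

$$\tilde w_j=c_j+P_{F_j}(w_j-c_j)-\rho P_{F_j}z_j,\qquad E(\tilde\omega)=E_p(\tilde\omega).$$

Also $|\rho'|\le CRe$ by (3.2). So for almost every $t\in[a,b]$, the vector $\tilde\omega'$ lies in the range of $P_p$ and satisfies

$$\|\tilde\omega'+P_p\nabla E_p(\tilde\omega)\|\le\mu(t):=C_2R^3e(t).$$

With $\gamma=\|P_p\nabla E_p(\tilde\omega)\|$ and $\mathcal E=E(\tilde\omega)$, we conclude that

$$\|\tilde\omega'\|\le\gamma+\mu,\qquad\mathcal E'=P_p\nabla E_p(\tilde\omega)\cdot\tilde\omega'\le-\tfrac12\gamma^2+\tfrac12\mu^2.$$

By Lemma 3, the hypotheses of Lemma 4 hold. The function $H$ of that lemma differs from $E(\omega(t))$ by at most $Ce^*(a)$ on $[a,b]$. Put $\Phi(t)=\Psi(E(\omega(t)))$. Lemma 4, (3.5) and the Hölder continuity of $\Psi$ yield

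$$\|\omega(b)-\omega(a)\|\le\Phi(a)-\Phi(b)+C_3e^*(a)^{1-\theta}.\tag{3.7}$$

*Step 4. Boundedness.* Require $C_3(\Delta^*)^{1-\theta}\le\delta/2$. Now let $[a,b]\subset[0,T]$ be any finite interval. Cut it whenever the curve first reaches distance $\delta$ from its position at the previous cut. By (3.7), $\Phi$ falls by at least $\delta/2$ on each complete piece. On the last piece the right side of (3.7) is nonnegative, so it may be doubled. Summing gives

$$\|\omega(b)-\omega(a)\|\le2\big[\Phi(a)-\Phi(b)+C_3e^*(a)^{1-\theta}\big].\tag{3.8}$$

Take $a=0$. For all finite $t\le T$ and small $\Delta^*$ we get

$$\|\omega(t)-\omega(0)\|\le D_0-1,\qquad\Phi(t)\le\Psi(M)+C_3(\Delta^*)^{1-\theta}<\Psi(M+1).$$

Lemma 1 and Step 1 also give

$$I(\omega(t))\le M+CR^2\Big(\varepsilon_0+\sum_q\tau_q^2\Big)\le M+C\Delta^*<M+1.$$

Hence $T=\infty$. By (3.3), all iterates from $k_0$ onward stay within distance $D$ of $\omega^{k_0}$.

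*Step 5. Convergence.* The function $\Phi$ is bounded and $e^*(a)\to0$. So (3.8) implies $\limsup\Phi\le\liminf\Phi$, and $\Phi$ converges. By (3.8) again, $\omega(t)$ converges to some $\omega^*$. Since $\varepsilon_q\to0$, (3.3) gives $\omega^k\to\omega^*$.

For large $k$ we have $\phi'(w_j^k\cdot\xi^i)\in\partial\phi(w_j^*\cdot\xi^i)$. By (3.1), the distance from $-\omega'(t)$ to $\mathcal G(\omega^*)$ tends to zero. If $0$ did not belong to this compact convex set, a separating linear functional would be unbounded along $\omega(t)$. Thus $\omega^*$ is stationary. ∎

We can now prove the main result. Its hypotheses involve none of the inexplicit constants above.

**Theorem 6 (Boundedness and strong convergence theorem)** Let the learning rates be given by (1.5), and let the input order be equidistributed.

(1) In case (S), for every $\omega^0$, $\eta_0$ and $\beta$, the weight sequence is bounded and converges to a stationary point.

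(2) In case (R), the same holds whenever

$$\lambda\eta_0\big(A_0+A_1Q(\omega^0)\big)+A_1C_0^2J\Big(\eta_0^2+\frac{\eta_0}\beta\Big)\le1.\tag{3.9}$$

(3) In case (R), for every $\omega^0$, $\eta_0$ and $\beta$, either the weight sequence converges to a stationary point, or $\limsup_k\|\omega^k\|/\sqrt k>0$.

**Proof** We first reduce all three parts to the situation where (2.1) holds for all large $k$. In case (S) it does, because $A_1=0$ and $\alpha_k\to0$. In case (R) it does if $\|\omega^k\|=o(\sqrt k)$, because $\alpha_k\sim J/(\beta k)$.

Under (3.9), inequality (2.1) holds for every $k$, by induction. Indeed, if it holds before step $k$, then (2.2) and the monotonicity of $\alpha_k$ give

$$\lambda\alpha_k\big(A_0+A_1Q(\omega^k)\big)\le\lambda\eta_0\big(A_0+A_1Q(\omega^0)\big)+A_1C_0^2\sum_l\alpha_l^2,$$

and $\sum_l\alpha_l^2\le J(\eta_0^2+\eta_0/\beta)$.

So assume (2.1) for all large $k$. Constants may now depend on the run. Summing (2.2), we get for $k\ge2$

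$$Q(\omega^k)+\lambda\sum_{l<k}\alpha_ly_{i_l}(\omega^l)^2\le C\log k.\tag{3.10}$$

Hence

$$|y_i(\omega^k)|\le C\log k,\qquad\|\nabla y_i(\omega^k)\|\le C(\log k)^{1/2},\qquad\|g_i(\omega^k)\|\le C(\log k)^{3/2}.$$

The squared step lengths are therefore summable, and $\sup_kI(\omega^k)<\infty$ by Lemma 1.

Choose an integer $s\ge2/\kappa$, and put $k_q=q^s$ and $\tau_q=J^{-1}\sum_{k\in B_q}\alpha_k$. Then $\tau_q\sim s/(\beta q)$. Summation by parts and (1.6) give

$$\Big|\sum_{k\in B_q,\ i_k=i}\alpha_k-\tau_q\Big|\le C\alpha_{k_q}k_{q+1}^{1-\kappa}\le Cq^{-2}.$$

Thus, for every large $q$, the blocks $B_q,B_{q+1},\ldots$ are balanced, with $\varepsilon_{q'}=C/q'$ for $q'\ge q$. The corresponding value of $\Delta$ is $O(1/q)$.

Within $B_q$ each $y_i$ varies by at most $C(\log q)^2/q$. For large $q$ it follows that

$$\sum_{k\in B_q}\alpha_ky_{i_k}(\omega^k)^2\ge\tau_q\Big(\frac14\|y(\omega^{k_q})\|^2-J\Big).$$

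Comparison with (3.10) shows that $\|y(\omega^{k_q})\|$ cannot tend to infinity. So there is an $M$ such that $\omega^{k_q}\in S_M$ for infinitely many $q$. At these indices

$$R^3\Delta=O\big((\log q)^{3/2}/q\big)\to0.$$

Theorem 5 applies from one of them onward, which completes the proof. ∎

For example, consider least squares training of a ReLU network with no term $u\cdot\zeta^i$, and with $\|\xi^i\|\le1$ and $|O^i|\le1$. Condition (3.9) follows from

$$\tfrac12\eta_0\|\omega^0\|^2+J(\eta_0^2+\eta_0/\beta)\le1.$$

Under this condition alone the weights converge for every reshuffled order, and almost surely for independent draws.

Some step size condition is needed in case (R). For $\phi(t)=t$, $E=\frac12(vw)^2$ and $v=w$, the iteration is $v\mapsto v(1-\alpha_kv^2)$. It diverges from large initial values.

**Theorem 7 (General learning rates)** For every bounded set $W$ of initial weights there are $\epsilon>0$ and $D>0$ with the following property. Let $\eta_n$ be nonincreasing, with $\sum\eta_n=\infty$ and $\sum\eta_n^2\le\epsilon$. Then for every $\omega^0\in W$ and every reshuffled order, $\sup_k\|\omega^k-\omega^0\|\le D$ and $\omega^k$ converges to a stationary point.

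**Proof** Choose $M$ with $W\subset S_M$. For $\epsilon\le1$ the training cycles are balanced blocks, with $\tau_n=\varepsilon_n=\eta_n$ and $\Delta\le\sqrt\epsilon+\epsilon$. Since $Q$ is bounded on $W$, Theorem 5 applies when $\epsilon$ is small. ∎

## 4 Examples of divergence

Both examples use least squares and $\zeta^i=0$. The first shows that square summability in Theorem 7 is sharp, even for boundedness.

**Theorem 8 (Divergence theorem)** There are a network of type (S), ten training examples, an initial weight and $\eta^*>0$ with the following property. If $\eta_n$ decreases to $0$, $\eta_0\le\eta^*$ and $\sum\eta_n^2=\infty$, then some reshuffled order makes the weight sequence unbounded.

**Proof** *The network.* Let $\phi(t)=\min(1,\max(0,t))$ and $N=m=6$, and use the six coordinate vectors as inputs. An input weight equal to $-1$ or $2$ never changes, and it gives hidden output $0$ or $1$. Set all input weights to these values except three, called $x_0,x_1,x_2\in(0,1)$. Call the six output weights $a_l,b_l$, $l=0,1,2$. We can arrange that the outputs on the six inputs are

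$$Y_0=a_0x_0+b_1,\qquad\bar Y_0=a_0+b_0+b_2,\qquad Y_l=a_lx_l,\qquad\bar Y_l=a_l+b_l\quad(l=1,2).$$

Give $Y_0$ and $\bar Y_0$ one example each, with target $0$. For $l=1,2$, give $Y_l$ two examples with targets $0$ and $2$, and give $\bar Y_l$ two examples with targets $\pm30$.

In the space $\mathbb R^9$ of moving weights, consider

$$\mathcal M:\quad a_0>3,\quad x_0=\frac{a_1}{a_0},\quad b_0=a_2-a_0,\qquad2<a_l<3,\quad x_l=\frac1{a_l},\quad b_l=-a_l\quad(l=1,2).$$

This is a connected, unbounded, three-dimensional manifold of minimizers of $E$. Its normal space is spanned by the six independent gradients $\nabla Y_l,\nabla\bar Y_l$. On $\mathcal M$ the residuals $r_i=y_i-O^i$ vanish or cancel in pairs. So $\nabla^2E=\sum_i\nabla y_i\nabla y_i^T$, which is positive definite on the normal space.

*The effect of the order.* Put $E_i=\frac12r_i^2$. By Taylor expansion (cf. [16]), one cycle maps $\omega$ to

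$$\omega-\eta\nabla E+\eta^2\sum_{i\text{ before }k}\nabla^2E_k\nabla E_i+O(\eta^3).$$

On $\mathcal M$, modulo normal vectors, the sum equals $\sum_{i\text{ before }k}r_ir_k\nabla^2y_k\nabla y_i$. For $l=1,2$ we have

$$\nabla^2Y_l\nabla\bar Y_l=\partial_{x_l},\qquad\nabla^2Y_l\nabla Y_l\equiv(a_l^{-1}-a_l^3)\,\partial_{x_l}\pmod{\nabla Y_l},$$

where $\partial_{x_l}$ is a coordinate vector. Present the four examples of index $l$ in the order $Y_l,\bar Y_l,Y_l,\bar Y_l$. The tangential part of the sum is then

$$\sum_{l=1}^2(\psi_l\pm30)X_l,\qquad\psi_l=a_l^3-a_l^{-1}\in(0,27),\tag{4.1}$$

where $X_l$ is the tangential part of $\partial_{x_l}$. Each sign can be chosen freely, by exchanging the two examples for $\bar Y_l$.

The fields $X_1,X_2$ are independent, since $x_1,x_2$ vary independently on $\mathcal M$. The form $\vartheta=a_0(da_0-db_0)-x_0\,dx_0$ vanishes on $\partial_{x_1}$, on $\partial_{x_2}$ and on all normal vectors. Hence it vanishes on $X_1$ and $X_2$. The functions $a_0,b_0,x_0$ are coordinates on $\mathcal M$, and

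$$\vartheta\wedge d\vartheta=x_0\,dx_0\wedge da_0\wedge db_0\ne0.$$

So $X_1,X_2,[X_1,X_2]$ span every tangent space. On a connected manifold with this property, Chow's theorem [17] says that any two points are joined by finitely many integral arcs of $\pm X_1,\pm X_2$.

*Steering.* Let $\mathcal K,\mathcal K'\subset\mathcal M$ be compact, and let $\mathcal K'$ have nonempty interior in $\mathcal M$. We claim that $\mathcal K$ has a neighbourhood $W\subset\mathbb R^9$ with the following property. For every neighbourhood $W'$ of $\mathcal K'$ there is $\bar\eta>0$ such that, if $\omega^{n_0J}\in W$ and $\eta_{n_0}\le\bar\eta$, then suitable permutations give $\omega^{nJ}\in W'$ for some $n>n_0$.

By compactness it suffices to treat $\mathcal K=\{o\}$. Take a path $o(s)$, $0\le s\le S$ with $S>0$, from $o$ to the interior of $\mathcal K'$, such that $o'=\sum_l\varkappa_l(s)X_l(o)$ with step functions $|\varkappa_l|\le1$.

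Let $o_n$ be the point of $\mathcal M$ nearest to $\omega^{nJ}$, and put $d_n=\|\omega^{nJ}-o_n\|$. In a small tube about the path, and for small $\eta_n$, the expansion above gives

$$d_{n+1}\le(1-c\eta_n)d_n+C\eta_n^2,$$

$$o_{n+1}=o_n+\eta_n^2\sum_l(\psi_l(o_n)\pm30)X_l(o_n)+O(\eta_nd_n^2+\eta_n^3).$$

Put $s_n=\sum_{k=n_0}^{n-1}\eta_k^2$, and consider the cycles with $s_n\le S$. The first inequality implies $d_n\le\max(d_{n_0},C\bar\eta)$ and $d_{n+1}^2\le(1-c\eta_n)d_n^2+C\eta_n^3$. So the remainders in the second relation sum to $O(d_{n_0}^2+\bar\eta)$.

By (4.1), we can give $\psi_l(o_n)\pm30-\varkappa_l(s_n)$ either sign. Choosing signs greedily keeps the partial sums of $\eta_n^2(\psi_l(o_n)\pm30-\varkappa_l(s_n))$ below $60\bar\eta^2$ in absolute value. Summation by parts and Gronwall's inequality now give

$$\|o_n-o(s_n)\|\le C\big(\|\omega^{n_0J}-o\|+\bar\eta\big).$$

For small $W$ and $\bar\eta$, the iterates therefore stay in the tube. Since $\sum\eta_n^2=\infty$, there is a last $n$ with $s_n\le S$, and for this $n$ we have $o_n\in\mathcal K'$. Moreover $d_n\le d_{n_0}e^{-cS/(2\bar\eta)}+C\bar\eta$, which tends to zero with $\bar\eta$. This proves the claim.

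*Escape.* Choose compact sets $\mathcal K_1,\mathcal K_2,\ldots\subset\mathcal M$ with nonempty interiors that tend to infinity. Let $W_q$ be a neighbourhood of $\mathcal K_q$, within distance $1$ of it, which serves in the claim for both targets $\mathcal K_q$ and $\mathcal K_{q+1}$. Let $\bar\eta_q$ be a threshold for steering into $W_q$ from $W_q$ and, if $q>1$, from $W_{q-1}$.

Start in $W_1$, with $\eta^*=\bar\eta_1$. Return repeatedly to $W_1$ until $\eta_n\le\bar\eta_2$, then move to $W_2$, and continue in the same way. The weights visit every $W_q$, so they are unbounded. ∎

The second example shows that Theorem 6(1) fails for a smooth sigmoid. Let $y_i=v\tanh(w\xi^i)$ with $\xi^1=1$, $\xi^2=2$ and $O^1=O^2=1$. Use (1.5), any reshuffled order, and initial values $v,w>0$.

For $vw\ne0$, the ratio $y_2/y_1=2/(1+\tanh^2w)$ differs from $1$ and has a nonzero derivative in $w$. So the residual is nonzero and the Jacobian of $(y_1,y_2)$ is invertible, which gives $\nabla E\ne0$. Checking the two axes shows that the origin is the only stationary point.

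For $\eta_0\le1$ the proof of (2.2) still applies, with $Q=v^2$. For small $\eta_0$ it gives $4\alpha_k(v^k)^2<1$ for all $k$. A step from $v,w>0$ produces new values larger than $(1-\alpha_k)v$ and $(1-4\alpha_kv^2)w$, respectively. So both weights stay positive. Near the origin both then increase, and hence the iterates cannot converge to the origin.

We now use [6, Proposition 3.3]. It states that $\nabla E(\omega^{nJ})\to0$ for every reshuffled order, provided that the $E_i$ are bounded below with $L$-Lipschitz gradients, $\eta_n\le1/(\sqrt2LJ)$, $\sum\eta_n=\infty$ and $\sum\eta_n^3<\infty$. If our iterates were bounded, this would apply after cutting off the $E_i$ outside a large ball and omitting finitely many cycles. It would force convergence to the origin. Therefore the weights are unbounded.

The order in Theorem 8 is chosen adversarially. We do not know whether uniformly random permutations keep the weights bounded when $\sum\eta_n^2=\infty$. Our results also concern a single output node. With several output nodes, the least squares error of a ReLU network need not attain its infimum [18].
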